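# Almost satisfiable linear equations modulo 2 and the approximation threshold in even arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an even integer $k\ge4$ and $\varepsilon\in(0,\frac14)$. We prove that, given a system $\mathcal E$ of $N$ linear equations modulo 2 in $n$ variables, with exactly $k$ distinct variables in each equation, it is NP-hard to distinguish between

$$\mathrm{MAXSAT}(\mathcal E)\ge(1-\varepsilon)N\qquad\text{and}\qquad \mathrm{MAXSAT}(\mathcal E)\le\frac N2+N^{\frac12+\varepsilon}.$$

The reduction is deterministic if equations may be repeated, and randomized if no two equations may involve the same set of variables. We deduce that it is NP-hard to approximate $\mathrm{MAXSAT}(\mathcal E)-\frac N2$ within $N^{1/2-\varepsilon}$ or within $n^{k/2-\varepsilon}$. Thus the $O(\sqrt N)$ algorithm of Håstad and Venkatesh has the optimal exponent for every even $k\ge4$.

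Random sampling achieves the factor $O((n/\log n)^{k/2})$. For even $k\ge4$ this is optimal up to a power of $\log n$, provided that 3SAT requires randomized time $2^{s^{\Omega(1)}}$ on formulas of size $s$. Unconditionally, for these $k$ and real coefficients, the degree-$d$ sum-of-squares relaxation has worst-case gap $\Theta((n/d)^{k/2})$ for all even $d$ between $k$ and $n$. These results answer the even case of a question of Khot and Naor. They do not apply to odd $k$.

## 1 Introduction

Consider a function on the discrete cube whose Fourier coefficients all lie on level $k$:

$$f(x)=\sum_{|S|=k}a_S\prod_{i\in S}x_i,\qquad x\in\{-1,1\}^n.\tag{1}$$

How well can its maximum be estimated in polynomial time? The basic example is Max-E$k$-Lin-2. A linear equation modulo 2 in $k$ distinct variables can be written as $\prod_{i\in S}x_i=b$ with $b=\pm1$. For a list $\mathcal E$ of $N$ such equations, let $\mathrm{MAXSAT}(\mathcal E)$ be the largest number that can hold simultaneously. The *advantage* over a random assignment is

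$$\mathrm{adv}(\mathcal E):=\mathrm{MAXSAT}(\mathcal E)-\frac N2 .$$

This is half the maximum of a function of the form (1). We call $\mathcal E$ *simple* if no two equations involve the same set of variables, so that $a_S\in\{-1,0,1\}$.

For $k=2$ there is an $O(\log n)$ approximation [17, 15, 4]. For every fixed $k$, Håstad and Venkatesh [9] gave an $O(\sqrt N)$ approximation, which is $O(n^{k/2})$ on simple systems. Khot and Naor [11] obtained the factor $O(\sqrt{n/\log n})$ for $k=3$. They noted that their method yields $O((n/\log n)^{k/2-1})$ for odd $k$, and asked what can be done for $k\ge4$.

Their first step is a decoupling inequality, which fails in even degree. Hsieh, Kothari, Pesenti and Trevisan [10] met the same obstacle in their sum-of-squares treatment of odd degrees, and singled out the even case as an open question.

The known lower bounds are far from these upper bounds. Håstad [8] proved, for $k\ge3$ and every constant $\varepsilon>0$, that it is NP-hard to distinguish a satisfiable fraction of $1-\varepsilon$ from one of $\frac12+\varepsilon$. Moshkovitz and Raz [16] allowed $\varepsilon$ to tend slowly to zero. Khot and Ponnuswami [12] reached $\varepsilon=2^{-\Omega(\sqrt{\log N})}$ with a quasipolynomial reduction. For the advantage, [9] rules out the factor $2^{(\log N)^{1-\varepsilon}}$ unless NP has quasipolynomial time algorithms. The polynomial hardness factor in [9] requires equations of unbounded length.

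We show that for even $k\ge4$ the exponent of Håstad and Venkatesh cannot be improved. Even when almost all the equations can be satisfied, it is NP-hard to satisfy more than $\frac N2+N^{1/2+\varepsilon}$ of them (Theorem 2.3). Under randomized reductions this holds for simple systems as well (Theorem 3.1). Every simple system has advantage $\Omega_k(\sqrt N)$ by [9], so the exponent $\frac12$ is best possible.

In terms of $n$, the approximation exponent of level $k$ is therefore exactly $k/2$, unless $NP\subseteq BPP$. In particular the problem is not monotone in $k$: level 4 has exponent $2$, while level 5 has exponent at most $\frac32$ by [11]. Section 4 gives the finer upper bounds stated in the abstract.

The proof begins by turning Håstad's system into a form $h$ of degree $k$ on $\mathbb R^m$. In one case $h$ is large at a vertex of the cube, and in the other it is nonpositive everywhere. Hardness of sign questions of this kind is familiar when repeated indices are allowed; see [1, 13] and [11, Section 4].

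To eliminate the repeated indices we replace each variable by the average of $L$ Boolean variables. Copies of variables were used for this purpose in the quadratic case in [2]. Our main observation is quantitative. The replacement changes $h$ by as much as order $1/L$, but the negative part of $h$ absorbs all of this error except $O(L^{-k/2})$. Apart from factors polynomial in the size of the original system, that is the standard deviation of the value of a random assignment.

Simple systems need a further idea. The usual ways of removing weights [5] are too coarse here: sampling equations, for instance, controls the advantage only to within $O(\sqrt{nN})$. We instead sparsify the *form*, and dominate the resulting error by a sum of squares of monomials.

Throughout, $k\ge4$ is even. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $k$ and $\varepsilon$.

## 2 A new hardness result for Max-E$k$-Lin-2

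We use the following theorem of Håstad [8]. For every $\delta>0$ it is NP-hard to distinguish systems of equations modulo 2, with three distinct variables in each equation, in which a fraction $1-\frac\delta2$ can be satisfied (the YES case) from those in which at most a fraction $\frac{1+\delta}2$ can be satisfied (the NO case).

Fix $\varepsilon\in(0,\frac14)$, and set $\lambda=1/\lceil4k/\varepsilon\rceil$ and $\delta=(\lambda/8)^4$. Take such a system, with equations $t_{i_e}t_{j_e}t_{l_e}=b_e$ for $e=1,\dots,M$, in $m_0\le3M$ variables. Define

$$g(t)=\frac1M\sum_{e=1}^Mb_e\,t_{i_e}t_{j_e}t_{l_e}.$$

Let $m=m_0+k-3$. For $i\le m_0$, let $\pi_i$ be the number of occurrences of $t_i$ divided by $3M$. For $m_0<i\le m$, let $\pi_i=1$. Thus $\sum_i\pi_i=k-2$. Our basic form on $\mathbb R^m$ is

$$h(t):=g(t)\,t_{m_0+1}\cdots t_m-\lambda\sum_{i=1}^m\pi_it_i^k.\tag{2}$$

For any polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. Note that $\lambda\le\|h\|\le1+(k-2)\lambda\le2$.

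**Lemma 2.1.** *In the YES case there is $\sigma\in\{-1,1\}^m$ with $h(\sigma)\ge\frac12$ and $h(\sigma)\ge(1-\varepsilon)\|h\|$. In the NO case, every $t\in\mathbb R^m$ satisfies*

$$h(t)\le-\frac\lambda2\sum_{i=1}^m\pi_it_i^k.$$

*Proof.* In the YES case, extend an optimal assignment by ones. Then $h(\sigma)\ge1-\delta-(k-2)\lambda\ge\frac12$, and $\|h\|-h(\sigma)\le2k\lambda\le\frac\varepsilon2\le\varepsilon\|h\|$.

In the NO case $g\le\delta$ on the discrete cube. Since $g$ is odd and multilinear, $|g|\le\delta$ on $[-1,1]^{m_0}$. Put $\tau=(\sum_{i\le m_0}\pi_it_i^k)^{1/k}$. If $\tau=0$ then $g(t)=0$, so assume $\tau>0$ and let $R=\delta^{-1/4}\tau$.

Replace by zero every coordinate of $t$ whose absolute value exceeds $R$. The resulting value of $|g|$ is at most $\delta R^3$. A term affected by this truncation satisfies

$$|t_it_jt_l|\le\max\{|t_i|,|t_j|,|t_l|\}^3\le\frac{t_i^k+t_j^k+t_l^k}{R^{k-3}}.$$

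Hence

$$|g(t)|\le\delta R^3+\frac{3\tau^k}{R^{k-3}}\le4\delta^{1/4}\tau^3=\frac\lambda2\tau^3 .$$

Finally, $\tau^3|t_{m_0+1}\cdots t_m|\le\tau^k+\sum_{i>m_0}t_i^k=\sum_{i\le m}\pi_it_i^k$. ∎

We next pass from a form to a function of the type (1). Let $L\ge2k^2$. For $y\in\{-1,1\}^L$ define

$$E_j(y)=\frac{j!}{L^j}\sum_{|S|=j}\prod_{i\in S}y_i.$$

Let $q(t)=\sum_{|\alpha|=k}q_\alpha t^\alpha$ be any form on $\mathbb R^m$. Divide $mL$ Boolean variables into blocks $x^1,\dots,x^m$ of length $L$, and set

$$f_q(x):=\sum_{|\alpha|=k}q_\alpha\prod_{i=1}^mE_{\alpha_i}(x^i).$$

This function is supported on level $k$. A set with $\alpha_i$ elements in block $i$, for each $i$, has coefficient $\alpha!\,q_\alpha/L^k$, where $\alpha!=\prod_i\alpha_i!$.

**Lemma 2.2.** *The function $f_q$ has the following properties.*

*(i) $\frac12\|q\|\le\|f_q\|\le\|q\|$.*

*(ii) If $\sigma\in\{-1,1\}^m$ and all entries of each $x^i$ equal $\sigma_i$, then $\|f_q\|-f_q(x)\le\|q\|-q(\sigma)$.*

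*(iii) For arbitrary $x$, let $t_i$ be the average of the entries of $x^i$. Then*

$$|f_q(x)-q(t)|\le\frac CL\sum_{\alpha:\ \max_i\alpha_i\ge2}|q_\alpha|\Big(\max_{i:\,\alpha_i>0}|t_i|+L^{-1/2}\Big)^{k-2}.$$

*Proof.* Put $w_\alpha=L^{-k}\alpha!\prod_i\binom L{\alpha_i}$, so that $1-k^2/L\le w_\alpha\le1$. Then $\|f_q\|=\sum_\alpha w_\alpha|q_\alpha|$, which gives (i). In the situation of (ii),

$$\|f_q\|-f_q(x)=\sum_\alpha w_\alpha\big(|q_\alpha|-q_\alpha\sigma^\alpha\big),$$

and every summand is nonnegative. This gives (ii).

For (iii), let $u=E_1(y)$. Expanding the product $E_1E_j$ and using $y_i^2=1$ gives the Krawtchouk recurrence

$$E_{j+1}=uE_j-\frac{j(L-j+1)}{L^2}E_{j-1},\qquad E_0=1.$$

Put $R=|u|+L^{-1/2}$. By induction, $|E_j|\le CR^j$ for $0\le j\le k$, and $|E_j-u^j|\le CL^{-1}R^{j-2}$ for $2\le j\le k$. For $j\le1$ we have $E_j=u^j$. Now replace the factors of $\prod_iE_{\alpha_i}(x^i)$ by $t_i^{\alpha_i}$ one at a time. ∎

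The error in (iii) is absorbed by means of the inequality

$$\frac\Theta L\big(u+L^{-1/2}\big)^{k-2}\le u^k+C\Big(\frac\Theta L\Big)^{k/2}\qquad(u\ge0,\ \Theta\ge1).\tag{3}$$

To check it, put $v=\sqrt{\Theta/L}$. The left side is at most $v^2(u+v)^{k-2}$. This is at most $u^k$ when $u\ge2^{k/2}v$, and at most $Cv^k$ otherwise.

In the NO case, Lemmas 2.1 and 2.2 together with (3) give, for every $x$,

$$f_h(x)\le\lambda\sum_{i=1}^m\pi_i\Big(-\frac{t_i^k}2+\frac CL\big(|t_i|+L^{-1/2}\big)^{k-2}\Big)=O(L^{-k/2}).\tag{4}$$

It remains to write down equations. Suppose that $Q>0$ and that all the numbers $Q\alpha!\,q_\alpha$ are integers. For each $\alpha$ and each set $S$ with $\alpha_i$ elements in block $i$, take $|Q\alpha!\,q_\alpha|$ copies of the equation $\prod_{a\in S}x_a=\mathrm{sign}(q_\alpha)$. The resulting system $\mathcal E(q,Q,L)$ satisfies

$$n=mL,\qquad N=QL^k\|f_q\|,\qquad \mathrm{adv}=\frac{QL^k}2\max_xf_q(x).\tag{5}$$

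An assignment $x$ violates a fraction $(\|f_q\|-f_q(x))/(2\|f_q\|)$ of the equations. So by Lemma 2.2(i) and (ii), for $\sigma\in\{-1,1\}^m$,

$$q(\sigma)\ge(1-\varepsilon)\|q\|\quad\Longrightarrow\quad\mathrm{MAXSAT}\ge(1-\varepsilon)N.\tag{6}$$

We can now prove the main result.

**Theorem 2.3.** *Let $k\ge4$ be even and $\varepsilon\in(0,\frac14)$. Consider systems $\mathcal E$ of $N\ge n^{k-\varepsilon}$ linear equations modulo 2 in $n$ variables, with exactly $k$ distinct variables in each equation and with repetitions allowed. It is NP-hard to distinguish between*

$$\mathrm{MAXSAT}(\mathcal E)\ge(1-\varepsilon)N\qquad\text{and}\qquad\mathrm{MAXSAT}(\mathcal E)\le\frac N2+N^{\frac12+\varepsilon}.$$

*Proof.* Use $\mathcal E(h,3M/\lambda,L)$. The integrality condition holds because $1/\lambda$ is an integer, and (5) gives $N\ge L^k$. The YES case follows from Lemma 2.1 and (6). In the NO case, (4) and (5) give

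$$\mathrm{adv}(\mathcal E)\le CML^{k/2}.\tag{7}$$

Take $L=(M+k)^B$ for a large integer $B=B(k,\varepsilon)$. Then (7) is at most $L^{k/2+k\varepsilon}\le N^{1/2+\varepsilon}$. Since $n\le(3M+k)L$, we also have $N\ge n^{k-\varepsilon}$. The construction takes polynomial time. ∎

**Corollary 2.4.** *Let $k\ge4$ be even, and allow repeated equations.*

*(a) For every $\varepsilon\in(0,\frac14)$ it is NP-hard to approximate the advantage within $N^{1/2-\varepsilon}$, or within $n^{k/2-\varepsilon}$.*

*(b) Suppose that for some $c>0$ no randomized algorithm decides 3SAT on formulas of size $s$ in time $O(2^{s^c})$. Then there is $B=B(k,c)$ such that no randomized polynomial time algorithm approximates the advantage within $O(n^{k/2}/(\log n)^B)$.*

*Proof.* The two advantages in Theorem 2.3 differ by a factor of at least $\frac14N^{1/2-\varepsilon}$, and $N\ge n^{k-\varepsilon}$. Decreasing $\varepsilon$ gives (a).

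For (b), fix $\varepsilon=\frac18$ and use the same reduction with $L=2^{\lceil s^{c/2}\rceil}$. Then $M=s^{O(1)}$ is bounded by a power of $\log n$. By (7), the two advantages differ by a factor $\Omega(L^{k/2}/M)$, which is at least $n^{k/2}$ divided by a power of $\log n$. The reduction followed by a polynomial time algorithm takes time $2^{O(s^{c/2})}$. ∎

## 3 A reduction to simple systems

The purpose of this section is to prove the following theorem.

**Theorem 3.1.** *Under randomized polynomial time reductions, Theorem 2.3 holds for simple systems. Hence, for even $k\ge4$, Corollary 2.4(a) holds for simple systems under such reductions, and so does Corollary 2.4(b).*

Put $r=k/2$. For $t\in\mathbb R^A$ define

$$P(t):=2^{-r}\sum_{|T|=r}\prod_{a\in T}t_a^2+\frac1{k!}\sum_{a=1}^At_a^k.$$

If $G'$ is a multilinear form of degree $k$ with coefficients in $\{-1,0,1\}$, then $\mathcal E(G'-P,1,L)$ is simple. We will take $G'$ to be a sparse random model of $h$. The coefficients of $P$ cannot be increased without repeating equations, so we must bound the sampling error with the correct constant.

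**Lemma 3.2.** *There is $c_k>0$ such that, given the form $h$ of (2), one can construct in randomized polynomial time an integer $A=m^{O(1)}$ and a multilinear form $G'$ of degree $k$ on $\mathbb R^A$, with coefficients in $\{-1,0,1\}$, for which $q=G'-P$ satisfies the following with probability at least $0.9$.*

*(i) In the YES case, $q(\sigma')\ge(1-2\varepsilon)\|q\|$ for some $\sigma'\in\{-1,1\}^A$.*

*(ii) In the NO case, $q(t)\le-c_k\|t\|_2^k$ for all $t\in\mathbb R^A$.*

*Proof.* Choose a sufficiently small $\gamma=\gamma(k)>0$, and put

$$\beta=2k\gamma,\qquad\zeta=5k^2\gamma,\qquad\eta=3k2^k\zeta.$$

Let $A\ge m^{2k/\gamma}$ be a multiple of $m$ that exceeds a large constant, and let $p=A^{\gamma-r}$. The notation $o(1)$ and the phrase "with high probability" refer to $A\to\infty$, uniformly in $h$ and $t$. Logarithms in this proof are to base 2.

**Step 1: the construction.** Write $h(t)=\sum H_{i_1\dots i_k}t_{i_1}\cdots t_{i_k}$ with $H$ symmetric. Then $\sum|H_{i_1\dots i_k}|=\|h\|\le2$. Divide $\{1,\dots,A\}$ into $m$ classes of equal size. For a $k$-subset $e$ of $\{1,\dots,A\}$, let $H_e$ be the entry of $H$ indexed by the classes of its elements.

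Independently for each $e$, set $G_e=\mathrm{sign}(H_e)$ with probability $p|H_e|/2\le p$, and $G_e=0$ otherwise. Call $e$ an *edge* if $G_e\ne0$, and let $G(t)=\sum_eG_e\prod_{a\in e}t_a$.

For a family $F$ of edges, let $\Gamma(F)$ be the bipartite graph joining each $e\in F$ to each of its $r$-subsets. Call $F$ *connected* if $\Gamma(F)$ is connected. A connected family can be ordered so that each edge after the first shares an $r$-subset with an earlier edge. If it has $s$ edges and covers $v$ points, its *defect* $r(s+1)-v$ is therefore nonnegative.

Delete every edge that belongs to a connected family of positive defect with at most $1/(4\zeta)$ edges. This takes polynomial time. The remaining terms of $G$ form $G'$.

**Step 2: small families of edges.** Call a family *small* if it covers at most $4A^{2\beta}$ points. For large $A$, the expected number of small families with $s$ edges covering $v$ points is at most

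$$A^v(v^kp)^s\le A^{v-(r-\zeta)s}.\tag{8}$$

For connected families of defect $D$, this bound is $A^{r-D+\zeta s}$. We claim that, with high probability:

* (a) At most $A^{r-1/2}$ edges are deleted.
* (b) Every small family of $s$ edges covers at least $3s/2$ points.
* (c) For every small family $F$ of surviving edges, the cycle space of $\Gamma(F)$ has dimension at most $\eta|F|$.

For (a), the expected number of deleted edges is $O(A^{r-3/4})$ by (8), so Markov's inequality applies. For (b), sum (8) over $s\ge1$ and $v<3s/2$, using $r\ge2$.

For (c), the expected number of small connected families with $s>1/(4\zeta)$ and $D\ge r+2\zeta s$ is at most $\sum_{s>1/(4\zeta)}2A^{-\zeta s}=o(1)$. Assume that there are none. A small connected family of surviving edges then has defect zero if $s\le1/(4\zeta)$, and defect less than $r+2\zeta s\le3k\zeta s$ otherwise.

Insert the edges of such a family in the order described in Step 1. Suppose that an edge other than the first contains $j\ge1$ of the $r$-sets already present. It increases the dimension of the cycle space by $j-1\le2^k$. If $j\ge2$, it contains at least $r+1$ old points, so it also increases the defect by at least 1. Thus the dimension is at most $2^kD\le\eta s$. Summing over components proves (c).

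**Step 3: the YES case.** Give every point of class $i$ the value $\sigma_i$ from Lemma 2.1, and call this vector $\sigma'$. Put

$$\Lambda=\frac p{2\,k!}\Big(\frac Am\Big)^k=\Omega(A^{r+\gamma/2}).$$

The expectations of $G(\sigma')$ and $\|G\|$ are $\Lambda h(\sigma)$ and $\Lambda\|h\|$, up to errors $O(pA^{k-1})$. Both variances are $O(\Lambda)$. The deleted edges and the form $P$ contribute $O(A^r)=o(\Lambda)$. By Chebyshev's inequality, with high probability

$$q(\sigma')=\Lambda\big(h(\sigma)+o(1)\big)\qquad\text{and}\qquad\|q\|=\Lambda\big(\|h\|+o(1)\big).$$

Lemma 2.1 now gives (i).

**Step 4: the NO case, small coordinates.** We use a dyadic decomposition of the kind familiar from eigenvalue estimates for sparse graphs [6, 3]; see [14] for sparse tensors.

Let $\|t\|_2=1$ and $J=\lceil\log A\rceil$. For $0\le j<J$, let $t^{(j)}$ retain the coordinates with $2^{-j-1}<|t_a|\le2^{-j}$. Let $t^{(J)}$ retain all the others. Each $t^{(j)}$ has supremum norm at most $2^{-j}$ and support of size at most $4^{j+1}$. Put

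$$t^\sharp=\sum_{j\le\beta\log A}t^{(j)}.$$

Its support $U$ has at most $4A^{2\beta}$ points. We will show that, with high probability, all unit vectors $t$ satisfy

$$G'(t)\le G'(t^\sharp)+o(1).\tag{9}$$

First consider $\overline G=\mathbb EG$. Let $z\in\mathbb R^m$ be the vector of sums of $t$ over the classes. The terms with repeated indices in the expansion of $h(z)$ contribute $O(\|t\|_2^2\|t\|_1^{k-2})=O(A^{r-1})$. Since $h(z)\le0$ by Lemma 2.1,

$$\overline G(t)=\frac p{2\,k!}h(z)+O(pA^{r-1})\le o(1).$$

Also $|\overline G(t^\sharp)|\le p\|t^\sharp\|_1^k\le p(2A^\beta)^k=o(1)$.

Let $\Delta$ be the symmetric $k$-linear form whose restriction to the diagonal is $G'-\overline G$. There are $O(\log^kA)$ tuples of levels, so (9) will follow from

$$|\Delta(t^{(j_1)},\dots,t^{(j_k)})|=O(A^{-\gamma})\quad\text{whenever } j_1\le\dots\le j_k\text{ and }j_k>\beta\log A.\tag{10}$$

We use two estimates. With high probability, for all $v_1,\dots,v_k\in[-1,1]^A$ with supports of sizes $u_1,\dots,u_k\ge1$, and with $u=\max_\ell u_\ell$,

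$$|\Delta(v_1,\dots,v_k)|\le CA^\gamma u_1\cdots u_r,\tag{11}$$

$$|\Delta(v_1,\dots,v_k)|\le C\log A\cdot\Big(A^{-1/8}\sqrt{u_1\cdots u_k}+u\Big).\tag{12}$$

For (11), the Chernoff bound shows that with high probability every $r$-set $T$ lies in at most $2A^\gamma$ edges. Then $\sum_{e\supset T}|G'_e-\mathbb EG_e|\le3A^\gamma$. Sum this over the first $r$ indices.

For (12), convexity lets us assume that $v_\ell\in\{-1,0,1\}^A$. For a given $u$ there are at most $(2A+1)^{ku}$ such tuples. Each involves at most $W=u_1\cdots u_k$ of the independent variables $G_e$, with bounded coefficients. By Bernstein's inequality and a union bound, the following holds for all tuples with high probability:

* The contribution of $G-\overline G$ is $O(\sqrt{pWu\log A}+u\log A)$.
* The number of edges involved is $O(pW+u\log A)$.

By (a), the deleted edges therefore contribute

$$O\big(\min\{A^{r-1/2},\,pW+u\log A\}\big)=O\big(\sqrt{A^{r-1/2}pW}+u\log A\big).$$

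Since $u\le A^{r-1/2}$ and $pA^{r-1/2}\le A^{-1/4}$, this proves (12).

We return to (10). If $j_k-j_1\ge2\gamma\log A$, then (11) bounds its left side by

$$CA^\gamma\,2^{(j_1+\dots+j_r)-(j_{r+1}+\dots+j_k)}\le CA^\gamma2^{j_1-j_k}\le CA^{-\gamma}.$$

Otherwise (12) bounds it by

$$C\log A\cdot\big(A^{-1/8}+2^{2j_k-kj_1}\big)\le C\log A\cdot\big(A^{-1/8}+A^{-(k-2)\beta+2k\gamma}\big)=O(A^{-\gamma}).$$

This proves (9).

**Step 5: the NO case, large coordinates.** Let $F$ be the family of surviving edges contained in $U$. It is small. Put $w_e=\prod_{a\in e}|t_a|$ and $\theta=\|t\|_\infty$. By (9),

$$q(t)\le\sum_{e\in F}w_e-P(t)+o(1).\tag{13}$$

*Suppose first that $\theta\le1/k!$.* Order $U$ by decreasing $|t_a|$, and let $a(e)$ be the second to last point of $e$. If $s$ edges have $a(e)$ among the first $i$ points of $U$, they cover at most $i+s$ points. Hence $s\le2i$ by (b). Summation by parts gives

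$$\sum_{e\in F}w_e\le\theta^{k-2}\sum_{e\in F}t_{a(e)}^2\le2\theta^{k-2}\le\frac1{4\,k!}.$$

On the other hand, $r$ independent samples from the distribution $(t_a^2)_a$ are distinct with probability at least $1-\binom r2\theta^2\ge\frac12$. Thus $P(t)\ge1/(2^{r+1}r!)\ge1/(2\,k!)$, and (13) gives $q(t)\le-1/(4\,k!)+o(1)$.

*Suppose now that $\theta>1/k!$.* Examine the edges of $F$ in order of decreasing $w_e$. Keep an edge unless it would create a cycle in the graph $\Gamma$ of the edges kept so far. Let $K$ be the family of kept edges.

Each rejected edge increases the dimension of the cycle space of the graph of all edges examined so far. By (c), at most $\eta i$ of the first $i$ edges are rejected. Summation by parts gives

$$\sum_{e\in F}w_e\le\frac1{1-\eta}\sum_{e\in K}w_e.\tag{14}$$

Root each tree of the forest $\Gamma(K)$ at a member of $K$. Every $r$-set in the forest is a child of exactly one member of $K$, and all but at most one of the $r$-subsets of $e\in K$ are children of $e$. Since $\binom kr-2\ge2^r$, we can choose $2^{r-1}$ complementary pairs $\{T,e\setminus T\}$ among the children of $e$. Each pair satisfies

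$$w_e\le\frac12\Big(\prod_{a\in T}t_a^2+\prod_{a\in e\setminus T}t_a^2\Big).$$

Average over these pairs and sum over $K$. No $r$-set is used twice, so

$$\sum_{e\in K}w_e\le2^{-r}\sum_{|T|=r}\prod_{a\in T}t_a^2\le1.$$

The middle expression is exactly the first part of $P(t)$. Hence (13) and (14) give

$$q(t)\le2\eta-\frac{\theta^k}{k!}+o(1).$$

Choose $\gamma$ so that $4\eta\le(k!)^{-k-1}$. Then (ii) holds in both cases, with $c_k=\frac14(k!)^{-k-1}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\varepsilon/2$ in place of $\varepsilon$, and output the simple system $\mathcal E(q,1,L)$. Here $n=AL$ and $2\le A/k!\le\|q\|\le A^k$, so $N\ge L^k$. The YES case follows from (6).

In the NO case, let $t$ be the vector of block averages of $x$, and let $u=\|t\|_\infty$. Lemma 2.2(iii) and (3) give

$$f_q(x)\le-c_ku^k+\frac{CA^k}L\big(u+L^{-1/2}\big)^{k-2}\le C\Big(\frac{A^k}L\Big)^{k/2}.$$

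Thus $\mathrm{adv}(\mathcal E)\le CA^{k^2/2}L^{k/2}$. This is (7) with $M$ replaced by a polynomial in $M$, so we can choose $L$ as in the proofs of Theorem 2.3 and Corollary 2.4. ∎

## 4 An approximation algorithm for level $k$

For linear functions, Khot and Naor [11, Lemma 3.2] showed that a random sign vector gains a factor $\sqrt{\log n}$ with inverse polynomial probability. A standard change of measure gives the corresponding statement on level $k$.

**Theorem 4.1.** *Let $f$ be as in (1), and let $1\le s\le n$. With probability at least $\frac12$, the best of $\lceil4e^sn^k\rceil$ independent uniform points $x\in\{-1,1\}^n$ satisfies*

$$f(x)\ge\frac12\Big(\frac sn\Big)^{k/2}\max f.$$

*In particular, there is a randomized polynomial time $O((n/\log n)^{k/2})$ approximation.*

*Proof.* Assume $f\ne0$, so that $\max f>0$. Let $x^*$ be a maximizer and $\rho=\sqrt{s/n}$. Let $\mu$ have density $\prod_i(1+\rho x_i^*x_i)$ with respect to the uniform measure. Then $\mathbb E_\mu f=\rho^k\max f$.

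Since $f\le\max f$, the set $Z=\{f\ge\frac12\rho^k\max f\}$ has $\mu(Z)\ge\frac12\rho^k$. The density has second moment $(1+\rho^2)^n\le e^s$. By Cauchy–Schwarz, the uniform measure of $Z$ is at least $\frac14\rho^{2k}e^{-s}\ge\frac14n^{-k}e^{-s}$. ∎

### 4.1 The case of sum-of-squares relaxations

Let $d$ be even. A degree-$d$ pseudoexpectation is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $d$ on the cube, such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}\phi^2\ge0$ whenever $\deg\phi\le d/2$. Let $\mathrm{SoS}_d(f)$ be the largest possible value of $\widetilde{\mathbb E}f$.

**Theorem 4.2.** *For even $k\ge4$ and even $d$ with $k\le d\le n$,*

$$\sup_f\frac{\mathrm{SoS}_d(f)}{\max f}=\Theta_k\Big(\big(n/d\big)^{k/2}\Big),$$

*where the supremum is over nonzero functions of the form (1) with real coefficients.*

*Proof.* The upper bound uses the polynomial kernel method; see [19] for its use on the cube. Divide $\{1,\dots,n\}$ into $d$ cells of size between $n/(2d)$ and $2n/d$. Pair the cells to form $d/2$ blocks $B$, and put

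$$K_0(z)=\prod_B\frac12\Big(1+\sum_{i\in B}\frac{z_i}{\sqrt{|B|}}\Big)^2=\prod_B\Big(1+\sum_{i\in B}\frac{z_i}{\sqrt{|B|}}+\sum_{\{i,j\}\subseteq B}\frac{z_iz_j}{|B|}\Big),$$

where the last sum is over two-element sets.

All Fourier coefficients of $K_0$ are nonnegative. At least $\binom dk(n/2d)^k\ge(n/2k)^k$ sets of size $k$ meet each cell at most once, and each has coefficient at least $(d/4n)^{k/2}$. Let $K$ be the average of $K_0$ over all permutations of the coordinates. It has mean 1, and its level-$k$ coefficients have a common value $\kappa=\Omega_k((d/n)^{k/2})$.

Given a degree-$d$ pseudoexpectation in $x$, the function $\varphi(y)=\widetilde{\mathbb E}K(x_1y_1,\dots,x_ny_n)$ is nonnegative and has mean 1. Therefore

$$\max f\ge\mathbb E_y[\varphi(y)f(y)]=\kappa\,\widetilde{\mathbb E}f.$$

For the lower bound we use the theorem of Grigoriev [7] and Schoenebeck [18]. For every $\delta>0$ there is $c>0$ such that, for all large $m_0$, there is a system of equations modulo 2 in $m_0$ variables, with three distinct variables in each equation, that has the following two properties. At most a fraction $\frac{1+\delta}2$ of its equations can be satisfied. Some pseudoexpectation of degree at least $cm_0$ has $\widetilde{\mathbb E}g=1$.

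Fix $\varepsilon=\frac18$ and take $m_0=\Theta_k(d)$ sufficiently large. Form $h$ as in (2), and set $L=\lfloor n/m\rfloor$. If $L<2k^2$, then $n/d=O_k(1)$ and there is nothing to prove. Otherwise (4) gives $\max f_h=O((d/n)^{k/2})$.

Substitute the $i$th original variable for every variable of block $i\le m_0$, and substitute 1 for all other variables. This gives a degree-$d$ pseudoexpectation with $\widetilde{\mathbb E}f_h\ge1-k\lambda\ge\frac12$. ∎

## 5 Discussion and open problems

We conclude with a variant of the main result and three questions that remain open.

• If near satisfiability is not required, the advantage in the NO case can be made $O_k(\sqrt N)$. Add $L_0=\lceil N^{(1+2\varepsilon)/k}\rceil$ new variables, together with all $\binom{L_0}k$ equations $\prod_{i\in S}x_i=-1$ on them. By Lemma 2.2 and (3), applied to $-t^k/k!$, these equations have advantage between $0$ and $O_k(L_0^{k/2})$. If $N'$ is the new number of equations, the two cases become $\mathrm{adv}\ge(N')^{1-2\varepsilon}$ and $\mathrm{adv}=O_k(\sqrt{N'})$, for large $N$.

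• Our NO instances have a small maximum but a large negative minimum. The reduction therefore says nothing about approximating $\max|f|$, or about odd $k$, where $\max f=\max|f|$. In particular, we do not determine the exponent of the cubic problem studied in [11].

• Theorems 4.1 and 4.2 suggest that the polynomial time threshold for even $k\ge4$ is $(n/\log n)^{k/2}$. Corollary 2.4(b) establishes this only up to a power of $\log n$, and only under its complexity assumption.

• Can Lemma 3.2 be derandomized? This would give Theorem 3.1 under deterministic reductions.

## References

[1] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Invent. Math.*, 163, 2006.

[2] S. Arora, E. Berger, E. Hazan, G. Kindler, and S. Safra. On non-approximability for quadratic programs. In *FOCS*, 2005.

[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

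[4] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

[5] P. Crescenzi, R. Silvestri, and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Inform. and Comput.*, 167, 2001.

[6] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. In *STOC*, 1989.

[7] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[8] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[9] J. Håstad and S. Venkatesh. On the advantage over a random assignment. *Random Structures Algorithms*, 25, 2004.

[10] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. In *SODA*, 2024. arXiv:2310.00393.

[11] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 38, 2008.

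[12] S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In *ICALP*, 2006.

[13] C. Ling, J. Nie, L. Qi, and Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM J. Optim.*, 20, 2009.

[14] K. Lucca and L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.

[15] A. Megretski. Relaxations of quadratic programs in operator theory and system analysis. *Oper. Theory Adv. Appl.*, 129, 2001.

[16] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57, 2010.

[17] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.

[18] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

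[19] L. Slot and M. Laurent. Sum-of-squares hierarchies for binary polynomial optimization. *Math. Program.*, 197, 2023.
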